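# Projection Estimators of Scatter Based on Smooth Scales Are Fully Efficient for Normal Samples of Size Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection estimator of Maronna, Stahel and Yohai is the matrix whose quadratic form best fits, uniformly over all directions, the squared robust scale of the projected data. We determine its behavior for normal samples when $p/n\to\gamma\in(0,1)$. If the scale satisfies a Lipschitz condition and a one-sided smoothness condition, then every solution is asymptotically proportional to the sample covariance matrix, in normalized Frobenius norm. Its efficiency for the Kullback–Leibler loss of shape therefore tends to one, however inefficient the scale is. The result covers smooth S-scales with parameter $b$ whenever $\gamma<1-b$; for $\gamma>1-b$ the estimator does not exist. For these scales it remains true when $o(n)$ observations are replaced arbitrarily. The median absolute deviation is not covered. The main step is to show that the nearly optimal directions of any Wasserstein-Lipschitz projection index carry an asymptotically isotropic distribution.

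*Key words and phrases:* robust estimation, projection estimator, efficiency, projection pursuit, Banach–Mazur distance.

## 1. Introduction

At the normal model, the sample covariance matrix $S$ is the standard against which estimators of scatter are measured. A single outlier can ruin it. One would like an affine equivariant substitute which is as accurate for clean data, and whose error under contamination does not grow with the dimension $p$.

For the usual estimators these aims conflict. Monotone M-estimators approach a multiple of $S$ in high dimension [8, 6, 23], but their breakdown point is at most $1/p$. Rocke [20] showed that S-estimators of scatter with monotone weights also become fully efficient as $p\to\infty$. Their bias, however, grows rapidly with $p$, and Maronna and Yohai [17] therefore tune their estimators to keep the efficiency from becoming too high. Efficiencies close to one have also been computed for depth-weighted estimators [24]. All of these are weighted covariance matrices, and they are efficient when the weights are nearly equal. One can also obtain efficiency artificially, by returning $S$ whenever it passes a test against a robust estimator.

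Maronna, Stahel and Yohai [16] introduced an estimator of another kind. Given a univariate scale $s$ and the $n\times p$ data matrix $X$, it minimizes

$$
g(V)=\sup_{u\ne0}\frac{s(Xu)}{(u^TVu)^{1/2}}\Big/\inf_{u\ne0}\frac{s(Xu)}{(u^TVu)^{1/2}} \tag{1}
$$

over positive definite matrices $V$. They bounded its bias independently of $p$. Tyler [22] studied the finite-sample breakdown of projection-based estimators, and Chen, Gao and Ren [5] proved that a related depth estimator attains the minimax rate under contamination. These results do not determine the efficiency.

There are reasons to expect that efficiency to be low. A robust scale is itself inefficient, and the solution of (1) is determined by the most atypical projections. When $n$ is proportional to $p$, those projections are far from normal even for normal data [3, 19], and the minimum of $g$ does not tend to one.

We show that, for normal data and suitably smooth scales, the solution is nevertheless asymptotically a multiple of $S$ in normalized Frobenius norm. The reason is geometric. After the data are standardized by $S$, the directions of nearly largest scale carry a distribution with second moment matrix close to $I/p$. So do the directions of nearly smallest scale. No quadratic form can separate two such sets, even if its $p(p+1)/2$ coefficients are chosen after seeing the data.

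Section 2 states the main theorem. Section 3 draws the consequences for efficiency and resistance. Section 4 contains the result on extreme projections, and Section 5 records what is not proved. The proofs are collected in the Appendix.

## 2. Definitions and General Results

Throughout, the rows $x_1,\dots,x_n$ of $X$ are independent $N_p(\mu,\Sigma)$ vectors, $\Sigma$ is nonsingular, and

$$
n\to\infty,\qquad p/n\to\gamma\in(0,1).
$$

Let $X_c$ be the centered data matrix and $S=X_c^TX_c/n$. For $y\in\mathbb R^n$, let $\bar y$ be its mean and put

$$
|y|_1=\frac1n\sum|y_i|,\qquad |y|_2=\Big(\frac1n\sum y_i^2\Big)^{1/2}.
$$

The symbol $\|\cdot\|$ denotes the ordinary Euclidean norm of a vector, matrix or tensor. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

A *scale* is a permutation invariant function $s=s_n:\mathbb R^n\to[0,\infty)$ with $s(ay+m\mathbf 1)=|a|s(y)$. Thus the location is not assumed known.

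Criterion (1) determines $V$ only up to a factor. To compare shapes, we fix this factor by $\operatorname{tr}(S^{-1}V)=p$ and put

$$
\mathcal V(\delta)=\{V:\operatorname{tr}(S^{-1}V)=p,\ g(V)\le\inf g+\delta\}.
$$

The elements of $\mathcal V(0)$ are the *projection estimators*. If $g(S)<\infty$, this set is nonempty and compact [16, Theorem 2.3 and its proof]. It is convex, since $g^2$ is the ratio of a convex to a concave function of $V$.

The scale needs to behave well only on vectors which can occur as projections. Let $\mathcal N(\alpha,c)$ be the set of $y$ with $\bar y=0$ and $|y|_2=1$ such that no interval of length $c$ contains more than $\alpha n$ coordinates of $y$.

**Lemma 2.1.** *For each $\alpha\in(\gamma,1)$ there is $c>0$ such that, with probability tending to one, $X_cu\in\mathcal N(\alpha,c)$ for all $u$ with $u^TSu=1$.*

We consider two conditions. They are to hold for some $\alpha\in(\gamma,1)$ and every $c>0$, with a constant $K$ that may depend on $c$ but not on $n$.

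**(A1)** For $y,y'\in\mathcal N(\alpha,c)$,
$$
1/K\le s(y)\le K,\qquad |s(y)-s(y')|\le K|y-y'|_1 .
$$

**(A2)** One of the following inequalities holds for all $y\in\mathcal N(\alpha,c)$ and $|h|_2\le1/K$:
$$
s(y+h)+s(y-h)-2s(y)\ge-K|h|_2^2, \tag{2}
$$
$$
s(y+h)+s(y-h)-2s(y)\le K|h|_2^2. \tag{3}
$$

**Definition 2.1.** Let $0<b<1$. Let $\rho$ be even and twice continuously differentiable, with $\rho(0)=0$, $\rho'>0$ on $(0,1)$, and $\rho=1$ on $[1,\infty)$. Put
$$
\varphi(y,m,t)=\frac1n\sum\rho\Big(\frac{y_i-m}{t}\Big).
$$
The *smooth S-scale* with parameter $b$ [21] is
$$
s(y)=\inf\{t>0:\varphi(y,m,t)\le b\text{ for some }m\}.
$$

The standard example is the bisquare, $\rho(r)=1-(1-r^2)^3$ for $|r|\le1$.

**Lemma 2.2.** *Conditions* (A1) *and* (A2) *hold for every smooth S-scale with $\gamma<1-b$. They hold for the mean deviation $s(y)=|y-\bar y\mathbf 1|_1$ for every $\gamma\in(0,1)$.*

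The bound $1-b$ cannot be raised. Any $p$ observations lie in a hyperplane, so for $\gamma>1-b$ the S-scale vanishes in some direction and (1) is meaningless.

**Theorem 2.3.**

(a) *Under* (A1), *$g(S)-\inf g\to0$ in probability.*

(b) *Under* (A1) *and* (A2), *for every sequence $\delta_n\to0$ of nonnegative numbers,*
$$
\sup_{V\in\mathcal V(\delta_n)}\frac1p\big\|S^{-1/2}VS^{-1/2}-I\big\|^2\to0\quad\text{in probability}.
$$
*With probability tending to one, the eigenvalues of all the matrices $S^{-1/2}VS^{-1/2}$ in this supremum lie in a fixed compact subset of $(0,\infty)$.*

For comparison, $p^{-1}\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|^2\to\gamma$. The distance from $V$ to $S$ is thus negligible relative to the error of either. So is the diameter of the solution set, although the solution need not be unique.

*Remark 2.1.* The theorem does not arise because $s(Xu)^2$ is nearly quadratic. For a fixed $u$, the standardized projection resembles a standard normal sample. For $u=S^{-1}(x_1-\bar x)$, one coordinate carries a fraction $\gamma$ of the sum of squares, and the others resemble a normal sample with variance $1-\gamma$. For the scales of Lemma 2.2 this gives $g(S)\ge(1-\gamma)^{-1/2}-o_P(1)$.

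## 3. Efficiency and Resistance

Efficiency in high dimension is commonly measured by the Kullback–Leibler loss [17]. Minimizing this loss over the size of $V$, and dividing by $p$, gives the loss of shape

$$
\mathcal L(V)=\log\Big(\frac1p\operatorname{tr}\Sigma^{-1}V\Big)-\frac1p\log\det\Sigma^{-1}V .
$$

**Corollary 3.1.** *Assume* (A1) *and* (A2), *and let $V$ be a projection estimator.*

(a) *Both $\mathcal L(V)$ and $\mathcal L(S)$ converge in probability to $1+(\gamma^{-1}-1)\log(1-\gamma)>0$. Hence $\mathcal L(S)/\mathcal L(V)\to1$.*

(b) *The empirical distribution of the eigenvalues of $\Sigma^{-1}V$ converges weakly, in probability, to the Marchenko–Pastur law with ratio $\gamma$.*

(c) *Suppose that $V$ is selected from $\mathcal V(0)$ in a measurable, affine equivariant way, for instance as its centroid. Then, for nonrandom vectors with $u_n^T\Sigma u_n=v_n^T\Sigma v_n=1$,*
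$$
\sqrt n\,u_n^T(V-S)v_n\to0\quad\text{in probability}.
$$

By (c), any given correlation coefficient computed from $V$ differs from Pearson's by $o_P(n^{-1/2})$.

Now let $\tilde X$ be obtained by replacing at most $\varepsilon n$ rows of $X$. The replacement is arbitrary and may depend on $X$. Let $\tilde V$ minimize (1) for the data $\tilde X$. The matrix $S$ still denotes the covariance matrix of the clean sample.

**Theorem 3.2.** *Let $s$ be a smooth S-scale with $\gamma<1-b$.*

(a) *If $\varepsilon<\min(b,1-b-\gamma)$ is fixed, then with probability tending to one the condition number of $\Sigma^{-1/2}\tilde V\Sigma^{-1/2}$ is bounded by a constant independent of $p$ and of the replacement.*

(b) *If $\varepsilon=\varepsilon_n\to0$ and $\operatorname{tr}(S^{-1}\tilde V)=p$, then $p^{-1}\|S^{-1/2}\tilde VS^{-1/2}-I\|^2\to0$ in probability, uniformly over the replacements.*

Part (a) is a sample version of the argument in [16, Theorems 3.1 and 3.2]. With $b=(1-\gamma)/2$ it applies to every $\varepsilon<(1-\gamma)/2$, which is the limit of Davies's upper bound for the breakdown point [7]. The same estimator is fully efficient by Corollary 3.1.

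## 4. Isotropy of the Extreme Projections

In this section $\mu=0$ and $\Sigma=I$. Let $U=X_cS^{-1/2}$ be the standardized data, so that $|U\sigma|_2=\|\sigma\|$ for $\sigma\in\mathbb R^p$.

A *projection index* will mean a permutation invariant function $f=f_n$ on $\mathbb R^n$ with
$$
|f(y)-f(y')|\le|y-y'|_1 .
$$
Equivalently, $f$ is a 1-Lipschitz function of the empirical distribution in the Wasserstein distance $W_1$. Put $f^*(U)=\max_{\|\sigma\|=1}f(U\sigma)$.

**Theorem 4.1.** *For every sequence of projection indices there are random probability measures $\nu$ on the unit sphere of $\mathbb R^p$ such that*
$$
E\int\big(f^*(U)-f(U\sigma)\big)\,d\nu(\sigma)\to0,\qquad
E\Big\|\int\sigma\sigma^Td\nu(\sigma)-\frac Ip\Big\|_*\to0 .
$$

The closest results we know concern spin glasses, where disorder chaos yields many nearly orthogonal near-maximizers [4]. Huang and Sellke [13] obtain exponentially many for spherical Gaussian models without external field. Approximate orthogonality does not suffice here, since all the vectors might lie in a subspace of dimension $p/2$.

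The proof follows Chatterjee's idea [4] of establishing sensitivity to noise by bounding the low-degree coefficients of a Gibbs average. It has three steps. The first removes projections with very large coordinates. Let $d(z,U)$ be the $|\cdot|_2$-distance from $z$ to the column space of $U$.

**Lemma 4.2.** *For each $\epsilon>0$ there are a constant $M>1$ and permutation invariant sets $\mathcal Z_n\subset\mathbb R^n$ with the following properties for large $n$. The set $\mathcal Z_n$ has at most $M^n$ elements. Each $z\in\mathcal Z_n$ satisfies $\bar z=0$, $|z|_2=1$ and $\max|z_i|\le M$. With*
$$
\mathcal E(z,U)=f(z)-d(z,U)^2/\epsilon,
$$
*one has $E\max_{z\in\mathcal Z_n}\mathcal E(z,U)\ge Ef^*(U)-\epsilon$.*

The second step is an inequality for harmonics on the Stiefel manifold; see [9] for their general theory. For a square integrable function $\Psi(U)$, let $\Psi_\ell$ be its component of degree $\ell$. Thus $\Psi_0+\dots+\Psi_\ell$ is its orthogonal projection on the polynomials in $U$ of degree at most $\ell$.

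Let $\mathcal T_\ell\subset(\mathbb R^n)^{\otimes\ell}$ be the orthogonal complement of all tensors which have the factor $\mathbf 1$ in one position or the factor $I_n$ in a pair of positions. These are the traceless tensors over $\mathbf 1^\perp$. Let $\Pi$ be the orthogonal projection on $\mathcal T_\ell$, acting on row indices. Put $L=\lfloor\log^2p\rfloor$.

**Lemma 4.3.** *There is a constant $C$ such that, for large $n$, $1\le\ell\le L$ and every square integrable matrix-valued $\Psi$,*
$$
(E\|\Psi_\ell\|^2)^{1/2}\le(C\ell)^{\ell/2}\,\big\|\Pi\,E[\Psi(U)\otimes U^{\otimes\ell}]\big\| .
$$

For the third step, fix $\epsilon,\lambda>0$. Let $\langle\cdot\rangle_U$ denote the average over $z\in\mathcal Z_n$ with weights proportional to $\exp\{\lambda n\mathcal E(z,U)\}$. Put
$$
\tau=U^Tz/n,\qquad \Psi(U)=\langle\tau\tau^T\rangle_U .
$$

**Lemma 4.4.** *For this $\Psi$ there is a constant $C$ such that, for large $n$ and $1\le\ell\le L$,*
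$$
(E\|\Psi_\ell\|^2)^{1/2}\le p^{-1/2}(C\ell)^{C\ell}p^{-\ell/12}.
$$

The factor $p^{-\ell/12}$ comes from the standardization. Centering removes the terms in which an observation occurs once, and sphering removes those in which it occurs twice. Matching the first two moments plays a similar role in low-degree calculations for planted vectors [15].

Theorem 4.1 also has a consequence in convex geometry. If $s(Xu)$ is a norm of $u$, then $\inf g$ is its Banach–Mazur distance $d_{BM}$ to Euclidean space. An ellipsoid is optimal exactly when its inner and outer contact directions carry measures with equal second moments [1, 11]. Theorem 4.1 supplies an approximate certificate of this kind. It applies in particular to Kashin's random subspaces of $\ell_1^n$ [14].

**Corollary 4.5.** *Let $\mathcal F$ be a uniformly distributed $p$-dimensional subspace of $\ell_1^n$, with $p/n\to\gamma\in(0,1)$. Then*
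$$
d_{BM}(\mathcal F,\ell_2^p)=\frac{\max\{|y|_1:y\in\mathcal F,\ |y|_2=1\}}{\min\{|y|_1:y\in\mathcal F,\ |y|_2=1\}}+o_P(1).
$$

## 5. Scope of the Results

The median absolute deviation, used in the simulations of [16], is not covered by Lemma 2.2, and we make no claim about it. The function $\rho$ in Definition 2.1 may be as close to a step function as desired, but it must stay fixed as $n$ grows.

Theorem 2.3 allows $o(p)$ eigenvalues of $S^{-1}V$ to stay away from one. It bounds the condition number of $\Sigma^{-1/2}V\Sigma^{-1/2}$ but does not identify its limit.

The results concern normal data and $\gamma>0$. They apply to every approximate minimizer of (1), but give no algorithm for minimizing (1) on contaminated data.

## Appendix: Proofs

*Notation.* By equivariance we take $\mu=0$ and $\Sigma=I$. Constants $C$ do not depend on $n$ or $\ell$ and may change from line to line.

Put $N=n-1$ and $R=S^{1/2}$, so that $X_c=UR$. The variables $U$, $R$ and $\bar x$ are independent. We may write $U=\sqrt n\,OH$, where $H:\mathbb R^p\to\mathbf 1^\perp$ is a fixed isometry and $O$ is Haar distributed on the orthogonal group $O(N)$ of $\mathbf 1^\perp$. Taking $O$ in $SO(N)$ gives the same law of $U$.

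We use three standard facts.

**(F1)** The spectral distribution of $S$ converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt\gamma)^2$ [2].

**(F2)** Let $G$ be an $m\times p$ standard normal matrix, with $m\le n$ and $(m-p)/n$ bounded below by a positive constant. Its least singular value satisfies $P(s_{\min}(G)\le t\sqrt n)\le(Ct)^{m-p+1}$ for $t>0$ [12, Proposition A.3]. Hence $E(\sqrt n/s_{\min}(G))^k\le C^k$ for $1\le k\le(m-p)/2$.

**(F3)** A function on $SO(N)$ which is 1-Lipschitz for $\|\cdot\|$ is sub-Gaussian about its mean, with variance parameter $C/N$ [18, Chapter 5].

*Proof of Lemma 2.1.* By (F1) we may assume $\|S\|_{\rm op}\le9$. Then $u^TSu=1$ implies $\|u\|\ge1/3$.

Suppose that $k=\lfloor\alpha n\rfloor$ coordinates of $X_cu$ lie in an interval of length $c$. The corresponding $k$ rows of $X$, centered at their own mean, form a matrix with least singular value at most $3c\sqrt n$. For a fixed set of rows, this matrix has the singular values of a $(k-1)\times p$ standard normal matrix. By (F2), the probability that such a set exists is at most $2^n(Cc)^{k-p}$. This tends to zero if $c$ is small. ∎

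*Proof of Lemma 2.2.* The mean deviation is convex and Lipschitz for $|\cdot|_1$. On $\mathcal N(\alpha,c)$ it lies between $(1-\alpha)c/2$ and 1. Thus (A1) and (2) hold.

For the S-scale, take $\gamma<\alpha<1-b$ and $y\in\mathcal N(\alpha,c)$. If $t\le c/2$, then $\varphi(y,m,t)\ge1-\alpha>b$ for all $m$. Since $\rho(r)\le Cr^2$, we also have $\varphi(y,0,t)\le C/t^2$. Therefore $c/2\le s(y)\le K_0$ for a constant $K_0$. By continuity, $\min_m\varphi(y,m,s(y))=b$.

Choose $b'>b$ and $r_0<1$ with $b'/\rho(r_0)<1-\alpha$. Suppose that $\varphi(y,m,t)\le b'$ and $t\le2K_0$, and put $r_i=(y_i-m)/t$. At most a fraction $b'/\rho(r_0)$ of the $|r_i|$ are at least $r_0$. At most a fraction $\alpha$ are at most $c/(4K_0)$. A fixed positive fraction therefore lies between these values, and

$$
-\partial_t\varphi(y,m,t)=\frac1{nt}\sum r_i\rho'(r_i)\ge q_0>0. \tag{4}
$$

For small $\delta>0$ it follows that
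$$
\min_m\varphi(y,m,s(y)+\delta/q_0)\le b-\delta,\qquad
\min_m\varphi(y,m,s(y)-2\delta/q_0)\ge b+2\delta .
$$
Since $\varphi$ is nonincreasing in $t$, we obtain for any $\tilde y\in\mathbb R^n$

$$
\sup_{m,\ t\ge c/4}|\varphi(\tilde y,m,t)-\varphi(y,m,t)|\le\delta
\quad\Longrightarrow\quad|s(\tilde y)-s(y)|\le2\delta/q_0. \tag{5}
$$

The supremum is at most $C|\tilde y-y|_1$. This proves the Lipschitz bound for nearby vectors, and the boundedness of $s$ on $\mathcal N(\alpha,c)$ proves it for the others.

Finally, choose $m$ with $\varphi(y,m,s(y))=b$. The function $(v,t)\mapsto\rho(v/t)$ has bounded first and second derivatives for $t\ge c/4$. Hence, for $|\vartheta|\le c/4$,
$$
\varphi(y+h,m,s(y)+\vartheta)\le b+l(h)-q\vartheta+C(|h|_2^2+\vartheta^2),
$$
where $q\ge q_0$ and $l$ is linear with $|l(h)|\le C|h|_2$. Take $\vartheta=l(h)/q+K|h|_2^2$, with $K$ large and $|h|_2\le1/K$. The right side is then at most $b$, so $s(y+h)\le s(y)+l(h)/q+K|h|_2^2$. Adding the same inequality for $-h$ gives (3). ∎

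*Proof of Theorem 2.3.* We use Theorem 4.1, whose proof below does not depend on this one. Work on the event of Lemma 2.1, and let $s_+$ and $s_-$ be the maximum and minimum of $s(U\sigma)$ on the unit sphere. Both lie in $[1/K,K]$.

The function
$$
y\mapsto\inf\{s(y')+K|y-y'|_1:y'\in\mathcal N(\alpha,c)\}
$$
is permutation invariant and $K$-Lipschitz, and it equals $s$ on $\mathcal N(\alpha,c)$. Apply Theorem 4.1 to this function divided by $K$ and by $-K$. We obtain measures $\nu_\pm$ with

$$
\int|s(U\sigma)-s_\pm|\,d\nu_\pm=o_P(1),\qquad
\Big\|\int\sigma\sigma^Td\nu_\pm-I/p\Big\|_*=o_P(1). \tag{6}
$$

For $V\in\mathcal V(1)$, put $W=S^{-1/2}VS^{-1/2}$ and $a(\sigma)=\sigma^TW\sigma$. Let $\Lambda_+$ and $\Lambda_-$ be the maximum and minimum of $s(U\sigma)^2/a(\sigma)$. Then $g(V)^2=\Lambda_+/\Lambda_-$ and $g(S)=s_+/s_-$.

The condition number of $W$ is at most $g(V)^2g(S)^2\le C$, and $\operatorname{tr}W=p$. So its eigenvalues lie in $[1/C,C]$. All the error terms below are consequently uniform in $V$.

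By (6), $\int a\,d\nu_\pm=1+o_P(1)$. Integrating $\Lambda_-a(\sigma)\le s(U\sigma)^2\le\Lambda_+a(\sigma)$ gives

$$
\Lambda_+\ge s_+^2-o_P(1),\qquad\Lambda_-\le s_-^2+o_P(1). \tag{7}
$$

This proves (a).

Now let $V\in\mathcal V(\delta_n)$. Since $g(V)\le g(S)+\delta_n$, (7) gives $\Lambda_\pm=s_\pm^2+o_P(1)$. The function $a(\sigma)-s(U\sigma)^2/\Lambda_\pm$ has constant sign and $\nu_\pm$-integral $o_P(1)$. With (6), this shows that $\int|a-1|\,d\nu_\pm=o_P(1)$.

For unit $\sigma$, let $v=W\sigma-a(\sigma)\sigma$. Then $v\perp\sigma$, $\|v\|\le C$ and $v^TW\sigma=\|v\|^2$. Writing $D=p^{-1}\|W-I\|^2$, we have

$$
\int\|v\|^2d\nu_\pm=\int(\sigma^TW^2\sigma-a^2)\,d\nu_\pm=D+o_P(1). \tag{8}
$$

Fix a small $\eta>0$. Suppose that (2) holds. Since $s(U(\sigma+\eta v))\le s_+\|\sigma+\eta v\|\le s_++C\eta^2$,
$$
s(U(\sigma-\eta v))\ge2s(U\sigma)-s_+-C\eta^2 .
$$
Also $a(\sigma-\eta v)\le a(\sigma)-2\eta\|v\|^2+C\eta^2$. Integrate the inequality $s(U(\sigma-\eta v))^2\le\Lambda_+a(\sigma-\eta v)$ against $\nu_+$. By (6) and (8),
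$$
s_+^2-C\eta^2\le s_+^2(1-2\eta D+C\eta^2)+o_P(1).
$$

Suppose instead that (3) holds. Since $s(U(\sigma-\eta v))\ge s_-$,
$$
s(U(\sigma+\eta v))\le2s(U\sigma)-s_-+C\eta^2 .
$$
Also $a(\sigma+\eta v)\ge a(\sigma)+2\eta\|v\|^2$. Integration against $\nu_-$ gives
$$
s_-^2(1+2\eta D)\le s_-^2+C\eta^2+o_P(1).
$$

In both cases $D\le C\eta+o_P(1)$. Letting $\eta\to0$ proves (b). ∎

*Proof of Corollary 3.1.* Theorem 2.3 and (F1) give $p^{-1}\|V-S\|^2\to0$ and $p^{-1}\log\det W\to0$. Part (a) follows from (F1) and the logarithmic moment of the Marchenko–Pastur law. Part (b) follows from the Hoffman–Wielandt inequality.

For (c), equivariance shows that $W$ is the estimator evaluated at the data $U$. It is therefore independent of $S$, and its law is invariant under orthogonal conjugation. The traceless symmetric matrices form an irreducible representation of $O(p)$ of dimension $p(p+1)/2-1$. Hence, given $S$ and the eigenvalues of $W$, the second moment of
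$$
\sqrt n\,u_n^T(V-S)v_n=\sqrt n\,(Ru_n)^T(W-I)(Rv_n)
$$
is at most $Cn\|S\|_{\rm op}^2\|W-I\|^2/p^2=o_P(1)$. ∎

*Proof of Theorem 3.2.* Let $u^TSu=1$. The vectors $y=X_cu$ and $\tilde y=\tilde Xu-(\bar x^Tu)\mathbf 1$ differ in at most $\varepsilon n$ coordinates. Their functions $\varphi$ therefore differ by at most $\varepsilon$. Write $\tilde g$ for the criterion based on $\tilde X$.

For (a), apply Lemma 2.1 with $\gamma<\alpha<1-b-\varepsilon$. Then $\varphi(\tilde y,m,c/2)>b$ for all $m$, while $\varphi(\tilde y,0,t)\le\varepsilon+C/t^2$. Thus $c/2\le s(\tilde y)\le C$, and $\tilde g(S)\le C$. The condition number of $S^{-1/2}\tilde VS^{-1/2}$ is at most $\tilde g(\tilde V)^2\tilde g(S)^2\le\tilde g(S)^4$. Now use (F1).

For (b), (5) shows that $s(\tilde y)/s(y)\to1$ uniformly in $u$. Hence $\tilde g/g\to1$ uniformly in $V$. With probability tending to one, $\tilde V\in\mathcal V(\delta_n)$ for a fixed sequence $\delta_n\to0$, and Theorem 2.3 applies. ∎

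*Proof of Lemma 4.2.* Let $0<\eta\le1/4$. Write $y^{[t]}$ for the vector $y$ with its coordinates truncated to $[-t,t]$. Take a small $\delta>0$ and put $k=\lceil\delta n\rceil$. For a set $J$ of $k$ indices, define
$$
e_J(y)=\big|(y-y^{[\delta^{-1/2}]})1_{J^c}\big|_2,\qquad
f_J^*(U)=\max_{\|\sigma\|=1}\{f(U\sigma)-e_J(U\sigma)\}.
$$

A vector with $|y|_2=1$ has at most $\delta n$ coordinates exceeding $\delta^{-1/2}$ in absolute value. Hence $f^*=\max_Jf_J^*$. The variables $f_J^*$ have a common mean, and each is a 2-Lipschitz function of $O$. By (F3),
$$
Ef^*\le Ef_J^*+C\Big(\frac1n\log\binom nk\Big)^{1/2}\le Ef_J^*+\eta
$$
if $\delta$ is small and $n$ is large. We also require $2\sqrt{k/n}\le\eta$.

Fix $J$, and let $y_0=U\sigma_0$ be a measurable maximizer in the definition of $f_J^*$. Since $f(y_0)\le f^*$, we have $Ef(y_0)\ge Ef^*-\eta$ and $Ee_J(y_0)\le\eta$.

Let $Q$ be independent of $U$ and Haar distributed on the orthogonal matrices which fix $\mathbf 1$ and all coordinates outside $J$. The vector $y=Qy_0$ lies in the column space of $QU$, and $QU$ has the law of $U$. Moreover $|y-y_0|_1\le2\sqrt{k/n}\le\eta$, so $Ef(y)\ge Ef^*-2\eta$.

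On $J$, the vector $y$ is the sum of two terms. One is a constant of size at most $\delta^{-1/2}$. The other is uniform on a sphere of radius at most $\sqrt n$ in a space of dimension $k-1$. Thus $Ey_i^4\le C\delta^{-2}$ for $i\in J$. Since $e_J(y_0)\le1$, a sufficiently large constant $M_0$ gives
$$
E|y-y^{[M_0]}|_2^2\le\eta+C\delta^{-2}M_0^{-2}\le2\eta .
$$

Let $\mathcal Z_n$ consist of the vectors $(w-\bar w\mathbf 1)/|w-\bar w\mathbf 1|_2$, where $w\in(\eta\mathbb Z)^n\cap[-M_0,M_0]^n$ and $|w-\bar w\mathbf 1|_2\ge1/2$. This set has the required symmetry, cardinality and coordinate bound. It contains a vector $z$ with
$$
|z-y|_2\le8|y-y^{[M_0]}|_2+2\eta .
$$
Indeed, if $|y-y^{[M_0]}|_2\le1/4$, obtain $w$ by rounding $y^{[M_0]}$ toward zero. Otherwise any $z\in\mathcal Z_n$ will do.

Finally, $\mathcal E(z,QU)\ge f(y)-|z-y|_2-|z-y|_2^2/\epsilon$. Its expectation is at least $Ef^*-C\sqrt\eta-C\eta/\epsilon$, with $C$ an absolute constant. It remains to choose $\eta$ small. ∎

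*Proof of Lemma 4.3.* Summing over entries, we may assume that $\Psi$ is scalar. Regard it as a function of $O\in O(N)$.

By the Peter–Weyl theorem, $\Psi_\ell$ is the sum of the components of $\Psi$ for those irreducible representations which occur in $(\mathbf 1^\perp)^{\otimes\ell}$ and in no lower tensor power. The orthogonal complement of $\mathcal T_\ell$ in $(\mathbf 1^\perp)^{\otimes\ell}$ is a sum of copies of $(\mathbf 1^\perp)^{\otimes(\ell-2)}$. Each of these representations therefore occurs in $\mathcal T_\ell$, and its dimension is at most $N^\ell$. Plancherel's formula gives

$$
E\Psi_\ell^2\le N^\ell\|\hat\Psi\|^2,\qquad
\hat\Psi=E[\Psi\,O^{\otimes\ell}]\big|_{\mathcal T_\ell}. \tag{9}
$$

The function $\Psi$ is invariant under right multiplication by the subgroup $O(N-p)$ which fixes the range of $H$ pointwise. Hence $\hat\Psi$ vanishes on the orthogonal complement of the space $\mathcal I\subset\mathcal T_\ell$ of $O(N-p)$-invariant tensors.

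We claim that $B=\Pi H^{\otimes\ell}$ maps $(\mathbb R^p)^{\otimes\ell}$ onto $\mathcal I$, and that

$$
\|Bw\|\ge(C\ell)^{-\ell/2}\|w\|. \tag{10}
$$

The first fundamental theorem for the orthogonal group states that its invariant tensors are spanned by products of copies of the identity tensor [10, Section 5.3]. The $O(N-p)$-invariant tensors over $\mathbf 1^\perp$ are therefore spanned by tensors with vectors from the range of $H$ in some positions, and copies of $I_{\mathbf 1^\perp}-HH^T$ in the remaining pairs of positions. Since $\Pi$ annihilates every tensor with a factor $I_{\mathbf 1^\perp}$, the map $B$ is onto $\mathcal I$.

To prove (10), split the coordinates of $\mathbb R^p$ into at most $C\ell$ groups of size at most $(N-p)/\ell$. This splits $w$ into at most $(C\ell)^\ell$ orthogonal pieces $w_j$. Each $w_j$ belongs to $\mathcal C_j^{\otimes\ell}$ for a coordinate subspace $\mathcal C_j$ of dimension at most $N-p$.

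Choose an isometry $H_j$ from $\mathcal C_j$ into $\mathbf 1^\perp$ whose range is orthogonal to that of $H$. On $\mathcal C_j$ we have $(H+iH_j)^T(H+iH_j)=0$. Hence
$$
w'=\sum_j\operatorname{Re}\,(H+iH_j)^{\otimes\ell}w_j
$$
is traceless. It satisfies $(H^T)^{\otimes\ell}w'=w$ and $\|w'\|\le2^{\ell/2}\sum\|w_j\|\le(C\ell)^{\ell/2}\|w\|$. Thus $\|w\|^2$ is the inner product of $w'$ and $Bw$, which proves (10).

It follows that $\|\hat\Psi\|\le(C\ell)^{\ell/2}\|\hat\Psi B\|$. Since $\Pi$ commutes with $O^{\otimes\ell}$, we have $\hat\Psi B=n^{-\ell/2}\Pi E[\Psi\,U^{\otimes\ell}]$. Substitution in (9) completes the proof. ∎

*Proof of Lemma 4.4.* **Step 1: a regression representation.** Put $\beta=2\lambda/\epsilon$. For $(\theta,a,z)\in\mathbb R^p\times\mathbb R\times\mathcal Z_n$, let $r_i=x_i^T\theta+a-z_i$. Let $\langle\cdot\rangle$ denote expectation under the probability density proportional to

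$$
\exp\Big\{\lambda nf(z)-\frac\beta2\sum_i r_i^2\Big\} \tag{11}
$$

with respect to Lebesgue measure in $(\theta,a)$ and counting measure in $z$.

Integrating out $(\theta,a)$ shows that $z$ has the distribution $\langle\cdot\rangle_U$. Given $z$, the vector $R\theta$ is normal with mean $\tau$ and covariance $I/(\beta n)$. Therefore

$$
F(X):=\langle\theta\theta^T\rangle=R^{-1}\Psi^\circ(U)R^{-1},\qquad
\Psi^\circ=\Psi+I/(\beta n). \tag{12}
$$

Note that $\Psi^\circ_\ell=\Psi_\ell$ for $\ell\ge1$. The function $F$ is invariant under permutations of the rows of $X$.

**Step 2: moments.** We show that, for $1\le k\le10L$,

$$
E\langle(\|\theta\|+|a|)^k\rangle\le C^k,\qquad E\langle|r_i|^k\rangle\le(Ck)^k. \tag{13}
$$

Given $z$, the fitted vector $w=X\theta+a\mathbf 1$ is an orthogonal projection of $z$ plus $\beta^{-1/2}$ times a standard normal vector in dimension $p+1$. Hence $\langle\|w\|^k\rangle\le(C\sqrt n)^k$. Moreover,
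$$
\|\theta\|\le\|w\|/s_{\min}(X_c),\qquad |a|\le\|w\|/\sqrt n+\|\bar x\|\,\|\theta\| .
$$
The first bound in (13) now follows from (F2).

The same bound holds for the measure $\langle\cdot\rangle_{(i)}$ obtained by deleting the factor $e^{-\beta r_i^2/2}$ from (11). That factor is decreasing in $|r_i|$, so Chebyshev's association inequality gives $\langle|r_i|^k\rangle\le\langle|r_i|^k\rangle_{(i)}$. The measure $\langle\cdot\rangle_{(i)}$ does not depend on $x_i$, and $|z_i|\le M$. Integrating first over $x_i$ proves the second bound.

**Step 3: derivatives.** Fix row indices $i_1,\dots,i_\ell$. The derivative $\nabla_{x_{i_1}}\cdots\nabla_{x_{i_\ell}}F$ is a tensor of order $\ell+2$ over $\mathbb R^p$.

Differentiating $e^{-\beta r_i^2/2}$ a total of $j$ times in $x_i$ multiplies it by $\theta^{\otimes j}$ and by a Hermite polynomial in $r_i$. That polynomial is bounded by $C^j(|r_i|+j)^j$. By the quotient rule, the derivative of $F$ is a sum of at most $(\ell+1)^{\ell+1}$ terms of the form

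$$
\pm\big\langle q\;\theta^0\otimes\theta^0\otimes\theta^{j_1}\otimes\dots\otimes\theta^{j_\ell}\big\rangle . \tag{14}
$$

Here superscripts denote independent samples from (11). The scalar $q$ is a polynomial in their residuals, bounded by a product of $\ell$ factors of the form $C(|r_i^j|+\ell)$.

For orthogonal $Q$, replacing $X$ by $XQ^T$ replaces every $\theta^j$ by $Q\theta^j$ and leaves the residuals unchanged. The expectation of (14) is therefore unchanged by averaging over a Haar distributed $Q\in O(p)$.

Let $v_1,\dots,v_k$ be unit vectors and let $\omega$ be uniform on the unit sphere. Writing the squared norm with two independent copies of $Q$, and using Hölder's inequality, we get
$$
\|E_Q[Qv_1\otimes\dots\otimes Qv_k]\|^2\le E|\omega_1|^k\le(2k/p)^{k/2}.
$$
Apply this with $k=\ell+2$. By (13) and Hölder's inequality,

$$
\big\|E\,\nabla_{x_{i_1}}\cdots\nabla_{x_{i_\ell}}F\big\|\le(C\ell)^{C\ell}p^{-(\ell+2)/4}. \tag{15}
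$$

**Step 4: permutation symmetry.** The tensor in (15) depends only on which of the indices $i_1,\dots,i_\ell$ are equal. For a partition $\pi$ of $\{1,\dots,\ell\}$, let $\Delta_\pi\in(\mathbb R^n)^{\otimes\ell}$ be the indicator that the indices are constant on each block of $\pi$.

There are at most $\ell^\ell$ partitions, and the Möbius function of their lattice is bounded by $\ell!$. Möbius inversion therefore gives
$$
E\nabla^\ell F=\sum_\pi\Delta_\pi\otimes A_\pi,\qquad
\|A_\pi\|\le(C\ell)^{C\ell}p^{-(\ell+2)/4}.
$$

A block of size one gives $\Delta_\pi$ a factor $\mathbf 1$, and a block of size two gives it a factor $I_n$. In either case $\Pi\Delta_\pi=0$. Every other partition has at most $\ell/3$ blocks, and then $\|\Delta_\pi\|\le n^{\ell/6}$. Since $n\le Cp$,

$$
\|\Pi E\nabla^\ell F\|\le p^{-1/2}(C\ell)^{C\ell}p^{-\ell/12}. \tag{16}
$$

**Step 5: return to $U$.** The function $F$ is smooth outside the set where $[X,\mathbf 1]$ is rank deficient. That set has codimension at least two, so almost every line parallel to a coordinate axis misses it. By (13) and (14), the derivatives of $F$ up to order $L$ are square integrable.

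We may thus integrate by parts. This shows that $E\nabla^\ell F$ is the expectation of $F$ tensored with the Hermite tensor of $X$ of order $\ell$. That tensor differs from $X^{\otimes\ell}$ by terms with a factor $I_n$ in the row indices. Also $\Pi X^{\otimes\ell}=\Pi X_c^{\otimes\ell}$. Using (12) and the independence of $U$ and $R$, we obtain
$$
\Pi E\nabla^\ell F=\Pi E[F\otimes X_c^{\otimes\ell}]=T\,\Pi E[\Psi^\circ(U)\otimes U^{\otimes\ell}],
$$
where $T=E[R^{-1}\otimes R^{-1}\otimes R^{\otimes\ell}]$ acts on the $\ell+2$ indices in $\mathbb R^p$.

The operator $T$ is an average of positive definite operators. By (F1), its least eigenvalue is at least $C^{-\ell-2}$. The lemma now follows from (16) and Lemma 4.3. ∎

*Proof of Theorem 4.1.* Fix $\epsilon>0$, take $\mathcal Z_n$ from Lemma 4.2, and put $\lambda=(\log M)/\epsilon$. A distribution on $\mathcal Z_n$ has entropy at most $n\log M$. Hence $\langle\mathcal E\rangle_U\ge\max_z\mathcal E(z,U)-\epsilon$.

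Put $\sigma=\tau/\|\tau\|$, with a fixed unit vector if $\tau=0$, and write $d=d(z,U)$. Then $d^2=1-\|\tau\|^2$ and $|z-U\sigma|_2\le\sqrt2\,d$. Consequently
$$
\mathcal E(z,U)\le f(U\sigma)+\sqrt2\,d-d^2/\epsilon\le f(U\sigma)+\epsilon-d^2/(2\epsilon).
$$
With Lemma 4.2, this gives

$$
E\langle f^*(U)-f(U\sigma)\rangle_U\le3\epsilon,\qquad E\langle d^2\rangle_U\le6\epsilon^2. \tag{17}
$$

Now perturb the data. Let $X'=tX+\sqrt{1-t^2}\,X''$, where $0<t<1$ and $X''$ is an independent copy of $X$. Let $U'$ be the standardization of $X'$. The map $S\mapsto S^{-1/2}$ is Lipschitz in operator norm on matrices with eigenvalues bounded away from zero. By (F1) and the bound $\|U-U'\|_{\rm op}\le2\sqrt n$, we can fix $t$ so that
$$
\limsup E\|U-U'\|_{\rm op}/\sqrt n\le\epsilon .
$$

Draw $z$ from $\langle\cdot\rangle_{U'}$ and form $\sigma$ from $z$ and $U'$. Let $\nu$ be the conditional law of $\sigma$ given $X$. Since $U'$ has the law of $U$, (17) yields

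$$
\limsup E\int(f^*(U)-f(U\sigma))\,d\nu\le4\epsilon. \tag{18}
$$

It remains to control the second moment matrix of $\nu$. We have $\Psi(UQ)=Q^T\Psi(U)Q$ for orthogonal $Q$, so $\Psi_0=E\Psi$ is a multiple of $I$. Since $L\le\log^2p$, Lemma 4.4 gives
$$
\sum_{\ell=1}^LE\|\Psi_\ell\|^2=o(1/p).
$$

The remainder $\Psi-\sum_{\ell\le L}\Psi_\ell$ has $L^2$ norm at most one. It is orthogonal to every polynomial in $X$ of degree at most $L$, because for fixed $R$ and $\bar x$ such a polynomial is a polynomial in $U$ of degree at most $L$. By Mehler's formula, evaluating the remainder at $X'$ and conditioning on $X$ reduces its $L^2$ norm to at most $t^{L+1}=o(p^{-1/2})$. Therefore
$$
E\big\|E[\Psi(U')\mid X]-\Psi_0\big\|_*\le\sqrt p\,\Big(E\big\|E[\Psi(U')\mid X]-\Psi_0\big\|^2\Big)^{1/2}\to0 .
$$

Finally, $\|\sigma\sigma^T-\tau\tau^T\|_*=d^2$ and $\|\Psi_0-I/p\|_*=E\langle d^2\rangle_U$. By (17),

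$$
\limsup E\Big\|\int\sigma\sigma^Td\nu-I/p\Big\|_*\le12\epsilon^2. \tag{19}
$$

Letting $\epsilon$ tend to zero sufficiently slowly in (18) and (19) proves the theorem. ∎

*Proof of Corollary 4.5.* Let $r(\mathcal F)$ be the ratio in the statement. The space $\mathcal F_0=\mathcal F\cap\mathbf 1^\perp$ is distributed as the column space of $X_c$ with $p-1$ variables. Theorem 2.3(a), applied to the mean deviation, gives
$$
r(\mathcal F_0)-o_P(1)\le d_{BM}(\mathcal F_0,\ell_2^{p-1})\le d_{BM}(\mathcal F,\ell_2^p)\le r(\mathcal F).
$$
It suffices to show that $r(\mathcal F)-r(\mathcal F_0)\to0$ in probability.

Changes of sign preserve both norms and the law of $\mathcal F$. We may therefore replace $\mathbf 1$ by an independent, uniformly distributed sign vector $e$. Let $y$ attain the maximum or the minimum in $r(\mathcal F)$, and let $P$ be the orthogonal projection on $\mathcal F$. The $|\cdot|_2$-distance from $y$ to $\mathcal F\cap e^\perp$ is $|e^Ty|/(\sqrt n\|Pe\|)$. This tends to zero in probability, since $E(e^Ty)^2=n$ and $\|Pe\|^2/n\to\gamma$.

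Both extremes thus change by $o_P(1)$. The minimum stays away from zero by Lemmas 2.1 and 2.2. ∎
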